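# Regularizability and attainable accuracy in convex quadratic programming problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a convex quadratic function under finitely many convex quadratic constraints in a Hilbert space, with inexact data and no constraint qualification. When the quadratic parts of the constraints are known exactly, we give a condition on them that is sufficient for a regularizing algorithm to exist. It is also necessary if their common null-space is infinite-dimensional. The condition holds for one quadratic and any number of linear constraints. With two quadratic constraints, there is a least-squares problem that no algorithm regularizes, although only one right-hand side is inexact. If all partial sums of the quadratic parts, the objective included, have closed range, an explicit method recovers the normal solution from entirely inexact data. Its error is asymptotically linear in the data error, with a constant depending on the problem. For fixed operators that violate this range condition, no convergence rate holds for all solvable problems.

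*Key words:* quadratic programming, inexact data, regularizing algorithm, normal solvability, rate of convergence

## 1. Introduction

Let $H$ be a real Hilbert space. We study the problem

$$g_0(u)\to\inf,\qquad u\in U=\{u\in H:\ g_i(u)\le 0,\ i=1,\dots,m\},\tag{1}$$

$$g_i(u)=\langle S_iu,u\rangle+2\langle c_i,u\rangle+\beta_i,$$

where the $S_i$ are bounded nonnegative self-adjoint operators. Linear constraints correspond to $S_i=0$, and an equation $Bu=y$ is the constraint $\|Bu-y\|^2\le0$.

Our starting point is the paper of Jaćimović, Krnić and Obradović [8] on the case

$$\|Au-f\|^2\to\inf,\qquad \|Bu\|^2\le r^2,\quad \langle c,u\rangle\le\beta,\tag{2}$$

which arises in the optimal control of linear systems. Two ellipsoids are considered in [7]. In [8], well-posedness is studied for exact data, and inexact data are treated for a half-space. If $A$ has closed range, the accuracy obtained there is $O(\delta^{1/2})$, where $\delta$ is the error level. A method of accuracy $O(\delta)$ for the half-space is given in [9]. We ask when the general problem (1) can be solved from inexact data at all, and how accurately.

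We identify (1) with $p=(g_0,\dots,g_m)$ and put

$$\|g_i\|=\|S_i\|+\|c_i\|+|\beta_i|,\qquad \|p\|=\max_i\|g_i\|.$$

Approximate data $\tilde p$ also consist of convex quadratic functions. The solution set is denoted by $U_*$, and its element of least norm, the *normal solution*, by $u_*$.

*An algorithm is an arbitrary map $(\tilde p,\delta)\mapsto\mathcal R(\tilde p,\delta)\in H$. It regularizes a solvable problem $p$ if*

$$\sup\{d(\mathcal R(\tilde p,\delta),U_*):\ \|\tilde p-p\|\le\delta\}\to0\qquad(\delta\to0).$$

*It converges to the normal solution if the same holds with $U_*$ replaced by $\{u_*\}$. A class of problems is regularizable if a single algorithm regularizes all its members.*

No continuity or computability is required of $\mathcal R$.

The classical methods for convex programs assume Slater's condition, a saddle point, or an estimate of the objective through a power of the constraint violation [13]. For linear equations as constraints, a complementarity condition on the operators is customary [11]. In finite dimensions, Hölder error bounds always hold [15], but their exponents can be very small. For example, if $u_1$ is maximized subject to $u_i^2\le u_{i+1}$ $(i<m)$ and $u_m^2\le0$, relaxing the last constraint by $\delta$ moves the solution by at least $\delta^{2^{-m}}$.

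Write $S_I=\sum_{i\in I}S_i$. The following condition decides regularizability.

**Condition (C).** *If $I\subseteq\{1,\dots,m\}$ and the range of $S_I$ is not closed, then $h_n\rightharpoonup0$ and $S_Ih_n\to0$ imply $S_jh_n\to0$ for every $j=1,\dots,m$.*

In Section 3 the operators $S_1,\dots,S_m$ are known exactly, and all other data are inexact. We prove that (C) is sufficient for regularizability (Theorem 3.1). It is necessary when these operators have an infinite-dimensional common null-space (Theorem 3.2). In particular, problem (2) is regularizable whenever $B$ is exact. Two examples show that this can fail with a second quadratic constraint, or with one inexact number in $B$.

In Section 4 all data are inexact. We construct a method of accuracy $O(\delta)$ for every solvable problem in which all $S_I$, $I\subseteq\{0,\dots,m\}$, have closed range (Theorem 4.1). It needs neither Lagrange multipliers for (1) nor prior knowledge of its degeneracy. The range condition is necessary for any rate at all (Theorem 4.2).

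Several tools are known. The connection between regularizability and Baire category is due to Vinokurov [14]. Lemma 2.2 is a form of facial reduction [1], [2], whose stable implementation for semidefinite programs is studied in [3].Lemma 2.3 is a Hilbert space version of Robinson's upper Lipschitz estimate [12]. Choosing the first hypothesis compatible with the data is the idea of identification by enumeration [5], and a related selection principle underlies Leonov's minimal pseudoinverse [10].

## 2. Preliminaries

For an index set $I$ put

$$T_I=\sum_{i\in I}(S_i+c_i\otimes c_i),\qquad N_I=\operatorname{Ker}T_I,$$

where $(c\otimes c)h=\langle c,h\rangle c$. Let $P_I$ be the orthogonal projector onto $N_I$, with $N_\emptyset=H$. The functions $g_i$, $i\in I$, are invariant under translations by $N_I$. A *Slater point* of a system is a point at which all its inequalities are strict.

We use the following standard facts.

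- For every quadratic function, $|g(u)|\le\|g\|(1+\|u\|^2)$.
- A nonnegative operator $T$ has closed range (is *normally solvable*) if and only if its spectrum misses some interval $(0,\gamma)$. Equivalently, $\langle Th,h\rangle\ge\gamma\, d(h,\operatorname{Ker}T)^2$. Finite-rank perturbations preserve closedness of the range.
- If finitely many convex functions are nowhere simultaneously negative on a convex set, some nontrivial nonnegative combination of them is nonnegative on that set [4].
- For a nonempty polyhedron in $\mathbb R^k$, the distance to it is at most a constant times the violation of its defining linear relations [6].

**Lemma 2.1.** *(i) If $I\cap J=\emptyset$ and $S_{I\cup J}$ has closed range, then so does $P_IS_JP_I$.*

*(ii) Let $T,\tilde T\ge0$, let the spectrum of $T$ miss $(0,\gamma)$, and let $\|\tilde T-T\|\le\theta\le\gamma/4$. If $P$ projects onto $\operatorname{Ker}T$ and $\tilde P$ is the spectral projector of $\tilde T$ for $[0,\theta]$, then*

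$$\|\tilde P-P\|\le 4\gamma^{-1}\|\tilde T-T\|.$$

**Proof.** (i) The operator $T_{I\cup J}$ has closed range. For $h\in N_I$ we therefore have

$$\langle T_Jh,h\rangle=\langle T_{I\cup J}h,h\rangle\ge\gamma\,d(h,N_{I\cup J})^2.$$

Thus $P_IT_JP_I$ has closed range, and it differs from $P_IS_JP_I$ by an operator of finite rank.

(ii) The spectrum of $\tilde T$ lies in $[0,\theta]\cup[3\gamma/4,\infty)$. Both projectors are Riesz integrals over $|\zeta|=\gamma/2$. On this circle the resolvents have norms at most $2/\gamma$ and $4/\gamma$, so the resolvent identity gives the estimate. □

The next optimality criterion requires no constraint qualification.

**Lemma 2.2.** *A point $u\in U$ solves (1) if and only if there are disjoint nonempty sets $I_1,\dots,I_s\subseteq\{0,\dots,m\}$, with $0\in I_s$, and numbers $\mu_i>0$ such that, for $J_l=I_1\cup\dots\cup I_l$ and $J_0=\emptyset$,*

$$g_i(u)=0\qquad(i\in J_s\setminus\{0\}),\tag{3}$$

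$$P_{J_{l-1}}\sum_{i\in I_l}\mu_i(S_iu+c_i)=0\qquad(l=1,\dots,s).\tag{4}$$

*Sets and numbers that serve for one solution serve for every solution.*

**Proof.** Assume (3) and (4). Take $v\in U$ with $g_0(v)\le g_0(u)$, and put $h=v-u$. If $h\in N_{J_{l-1}}$, then

$$0\ge\sum_{i\in I_l}\mu_i\bigl(g_i(v)-g_i(u)\bigr)=\sum_{i\in I_l}\mu_i\langle S_ih,h\rangle .$$

Every term on the left is nonpositive. Hence $S_ih=0$ and $g_i(v)=g_i(u)$ for $i\in I_l$, which gives $\langle c_i,h\rangle=0$. By induction, $h\in N_{J_s}$. It follows that $g_0(v)=g_0(u)$ and that $v$ satisfies (3) and (4). This proves sufficiency and the last assertion.

Conversely, let $u$ be a solution, and suppose that $J_{l-1}\not\ni0$ has been constructed. The constraints with indices in $J_{l-1}$ vanish on $L=u+N_{J_{l-1}}$. Therefore $g_0-g_0(u)$ and the remaining constraints cannot all be negative at a point of $L$. Some nontrivial nonnegative combination of them is nonnegative on $L$. Let $I_l$ be its support.

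At $u$, all terms of this combination are nonpositive. They must vanish, and $u$ minimizes the combination on $L$. This gives (3) and (4) for $I_l$. We stop as soon as $0\in I_l$. □

**Lemma 2.3.** *Let the constraints of $p$ have a Slater point, let $z$ be a solution, and put $a_i=S_iz+c_i$. Suppose that there are $\gamma>0$ and a set $I^+$, contained in the support of every Lagrange multiplier, such that*

$$\langle S_0h,h\rangle+\sum_{i\in I^+}\bigl(\langle S_ih,h\rangle+\langle a_i,h\rangle^2\bigr)\ge\gamma\|h\|^2\qquad(h\in H).\tag{5}$$

*If $\eta=\|\tilde p-p\|$ is small enough, then $\tilde p$ is solvable, and all its solutions satisfy $\|\tilde z-z\|\le C\eta$.*

**Proof.** The multipliers form a nonempty compact polytope $\Lambda$. Their coordinates in $I^+$ are therefore bounded away from zero. Put $S_\lambda=S_0+\sum_{i\ge1}\lambda_iS_i$. For $\lambda\in\Lambda$,

$$g_0(z+h)-g_0(z)+\sum_{i\ge1}\lambda_ig_i(z+h)=\langle S_\lambda h,h\rangle.\tag{6}$$

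Moving $z$ towards a Slater point by $O(\eta)$ gives a point $z'$ feasible for $\tilde p$. Let $M$ be the closed convex set of points feasible for $\tilde p$ at which $\tilde g_0\le\tilde g_0(z')$.

If $z+h\in M$ and $\|h\|\le1$, then $g_0(z+h)-g_0(z)$ and all $g_i(z+h)$, $i\ge 1$, are at most $C\eta$. By (6), $\langle S_\lambda h,h\rangle=O(\eta)$ and $g_i(z+h)=O(\eta)$ for $i\in I^+$. Hence $\langle a_i,h\rangle=O(\eta)$ for these $i$, and (5) gives $\|h\|^2=O(\eta)$. By convexity, all of $M$ lies within $O(\sqrt\eta)$ of $z$. Thus $\tilde p$ has solutions, and each has the form $\tilde z=z+h$ with $h=O(\sqrt\eta)$.

The same Slater point serves for $\tilde p$, so its multipliers $\tilde\lambda$ exist and are uniformly bounded. Let $\tilde I$ be the support of one of them. For $i\in\tilde I$ we have $\tilde g_i(\tilde z)=0$. For small $\eta$ this forces $g_i(z)=0$, and then

$$\langle a_i,h\rangle=O(\eta+\|h\|^2)\qquad(i\in\tilde I).\tag{7}$$

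Stationarity for $\tilde p$ gives

$$S_{\tilde\lambda}h+a_0+\sum_{i\in\tilde I}\tilde\lambda_ia_i=O(\eta).\tag{8}$$

There are only finitely many cones generated by subsets of the $a_i$, and they are closed. So, for small $\eta$, (8) places $-a_0$ in the cone generated by the $a_i$, $i\in\tilde I$. Hoffman's estimate provides $\lambda\in\Lambda$, supported in $\tilde I$, with

$$|\lambda-\tilde\lambda|=O(\eta+\|h\|).$$

In particular, $I^+\subseteq\tilde I$, and the coordinates of $\tilde\lambda$ in $I^+$ are bounded away from zero.

Subtract $a_0+\sum\lambda_ia_i=0$ from (8) and take the inner product with $h$. By (7),

$$\langle S_{\tilde\lambda}h,h\rangle\le C\eta\|h\|+C(\eta+\|h\|)(\eta+\|h\|^2).$$

Together with (5) and (7), this yields $\|h\|^2\le C(\eta\|h\|+\eta^2+\|h\|^3)$. Since $h\to0$, we obtain $\|h\|\le C\eta$. □

Call a consistent system *critical* if it has no Slater point, while each of its proper subsystems has one.

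**Lemma 2.4.** *The solution set of a critical system $g_i\le0$, $i\in I$, has the form $z+N_I$ with $z\perp N_I$. If $S_I$ has closed range and $i_0\in I$, then the problem*

$$g_{i_0}(u)+\|P_Iu\|^2\to\inf,\qquad g_i(u)\le0\quad(i\in I\setminus\{i_0\})\tag{9}$$

*has the solution $z$ and satisfies the assumptions of Lemma 2.3.*

**Proof.** Some nontrivial nonnegative combination $\sum\mu_ig_i$ is nonnegative on $H$. By criticality, every such combination has all its coefficients positive. At a feasible point, all $g_i$ therefore vanish and the combination attains its minimum. As in Lemma 2.2, the difference of two feasible points belongs to $N_I$. This proves the first assertion.

The constraints of (9) have a Slater point and imply $g_{i_0}\ge0$, so $z$ solves (9). Put $a_i=S_iz+c_i$. Since $P_Iz=0$, every multiplier satisfies

$$a_{i_0}+\sum_{i\ne i_0}\lambda_ia_i=0.$$

Then $g_{i_0}+\sum\lambda_ig_i\ge0$ on $H$, and all $\lambda_i$ are positive. We may thus take $I^+=I\setminus\{i_0\}$.

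The left side of (5) becomes

$$\langle S_Ih,h\rangle+\|P_Ih\|^2+\sum_{i\ne i_0}\langle a_i,h\rangle^2.$$

It dominates a positive multiple of $\langle a_{i_0},h\rangle^2$. It also dominates positive multiples of all $\langle c_i,h\rangle^2$, because $c_i=a_i-S_iz$ and $\langle S_iz,h\rangle^2\le\langle S_iz,z\rangle\langle S_ih,h\rangle$. Hence it dominates a positive multiple of $\langle T_Ih,h\rangle+\|P_Ih\|^2$. As $T_I$ has closed range, (5) follows. □

**Lemma 2.5.** *Let $X$ be a compact metric space without isolated points, $X_0\subset X$ a countable dense set, and $\sigma\mapsto p_\sigma$ a continuous family of solvable problems. Suppose that a Lipschitz function $\varphi:H\to\mathbb R$ satisfies $\varphi\ge1$ on $U_*(p_\sigma)$ for $\sigma\in X_0$, and $\varphi=0$ on $U_*(p_\sigma)$ for $\sigma\notin X_0$. Then the family is not regularizable.*

**Proof.** Suppose that $\mathcal R$ regularizes the family. Let $E_n$ consist of those $\sigma\notin X_0$ for which

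$$\varphi(\mathcal R(p_\tau,\delta))\le\tfrac12\quad\text{whenever}\quad\|p_\tau-p_\sigma\|\le\delta\le1/n.$$

These sets cover $X\setminus X_0$. By Baire's theorem, some $E_n$ is dense in a nonempty open set. Choose $\tau\in X_0$ in that open set.

For every $\delta\le1/n$ there is $\sigma\in E_n$ with $\|p_\tau-p_\sigma\|\le\delta$. Hence $\varphi(\mathcal R(p_\tau,\delta))\le1/2$ for all these $\delta$, and $\mathcal R$ does not regularize $p_\tau$. □

Only members of the family are used as approximate data in this proof. The error may be measured by any distance that depends continuously on the parameters.

Below, $\Omega$ denotes the Cantor space of subsets $\sigma\subseteq\mathbb N=\{1,2,\dots\}$. The elements of $\sigma$ are written $n_1<n_2<\dots$, and their number is $|\sigma|\le\infty$.

## 3. Existence of regularizing algorithms

Fix $S_1,\dots,S_m$. Let $\mathcal P$ be the class of all solvable problems (1) with these constraint operators. The objective and all $c_i,\beta_i$ are arbitrary and inexact.

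**Theorem 3.1.** *If (C) holds, there is an algorithm that converges to the normal solution of every problem in $\mathcal P$.*

**Proof.** A *type* is a sequence $(I_1,\dots,I_s)$ as in Lemma 2.2, together with an integer $k\ge1$. For $l<s$, let $Q_l$ project onto $\operatorname{Ker}S_{J_l}$, and put

$$F_l(p)=\sum_{i\in J_l}Q_lc_i\otimes Q_lc_i.$$

The projectors $Q_l$ are the same for all $p\in\mathcal P$. We say that a pair $(p,u)$ *has this type* if:

- $u$ is feasible and $\|u\|\le k$;
- (3) and (4) hold with $\mu_i\in[1/k,k]$;
- the spectrum of each $F_l(p)$ misses $(0,1/k)$.

The $F_l$ have finite rank. By Lemma 2.2, a pair has some type exactly when $u$ solves $p$. Moreover, if $(p,u)$ has a given type, so does $(p,u_*)$.

(I) *If the pairs $(p_n,u_n)$ have a fixed type, $p_n\to p$ and $u_n\rightharpoonup u$, then $(p,u)$ has that type.*

Passing to a subsequence, we may assume that the coefficients $\mu_i$ converge. Feasibility and the bound on $u$ follow from weak lower semicontinuity.

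The spectral gaps survive in the norm limit. The projector $P_{J_l}$ is the product of $Q_l$ and the projector onto $\operatorname{Ker}F_l$. Lemma 2.1(ii) therefore gives $P_{J_l}(p_n)\to P_{J_l}(p)$ in norm for $l<s$. From now on, all operators refer to $p$.

The left side of (4), evaluated at $u_n$, tends to zero in norm. Hence (4) holds at $u$, and $h_n=u_n-u$ satisfies

$$P_{J_{l-1}}\sum_{i\in I_l}\mu_iS_ih_n\to0.\tag{10}$$

We prove by induction that $S_ih_n\to0$ for $i\in J_l\setminus\{0\}$. Suppose this is known for $J_{l-1}$. If $S_{J_{l-1}}$ does not have closed range, the assertion follows from (C).

Otherwise $T_{J_{l-1}}$ has closed range. Since $h_n\rightharpoonup0$, we have $T_{J_{l-1}}h_n\to0$, and so $h_n-P_{J_{l-1}}h_n\to0$. Taking the inner product of (10) with $h_n$ gives

$$\sum_{i\in I_l}\mu_i\langle S_ih_n,h_n\rangle\to0.$$

This proves the assertion in the second case, which includes $l=1$.

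Consequently $g_i(u_n)\to g_i(u)$ for $i\in J_s\setminus\{0\}$. Thus (3) also passes to the limit.

(II) Enumerate the types. Given $(\tilde p,\delta)$, choose the first type for which there is a pair $(p',u)$ with $\|p'-\tilde p\|\le\delta$. Among these pairs, choose one whose $\|u\|$ exceeds the infimum by at most $\delta$, and output $u$. If there is no such type, output $0$.

Let $p\in\mathcal P$, and let $\kappa$ be the first type of $(p,u_*)$. By (I) and weak compactness, some neighborhood of $p$ contains no problem of an earlier type. For small $\delta$, the algorithm therefore selects $\kappa$, and its output has norm at most $\|u_*\|+\delta$.

By (I), every weak cluster point of the outputs as $\delta\to0$ solves $p$. The norm bound forces it to be $u_*$, and also gives convergence in norm. This applies to every sequence of admissible data. □

The algorithm in this proof serves only to establish existence.

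**Corollary 3.1.** *The class $\mathcal P$ is regularizable in each of the following cases:*

*(i) at most one of $S_1,\dots,S_m$ has infinite rank;*

*(ii) all of $S_1,\dots,S_m$ are compact;*

*(iii) all $S_I$, $I\subseteq\{1,\dots,m\}$, have closed range.*

*In particular, the solvable problems (2) with a fixed, exactly known $B$ form a regularizable class.*

Indeed, (C) is immediate in each case.

We now prove the converse. Its assumption on null-spaces can always be met by adding variables that enter the constraints only linearly, and doing so does not affect (C). Without this assumption we do not claim necessity.

**Theorem 3.2.** *Suppose that $\bigcap_{i=1}^m\operatorname{Ker}S_i$ is infinite-dimensional. Then $\mathcal P$ is regularizable if and only if (C) holds. If (C) fails, $\mathcal P$ contains a compact nonregularizable family of uniquely solvable problems with uniformly bounded solutions.*

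**Proof.** Sufficiency is Theorem 3.1. Suppose that (C) fails for $I$ and $j$; necessarily $j\notin I$. Write

$$H=H_0\oplus\mathbb R\oplus\ell_2,\qquad u=(x,t,w),$$

with the last two summands in the common null-space. In $H_0$, let $Q$ project onto $N=H_0\cap\operatorname{Ker}S_I$, and put $Q^\perp=\mathrm{Id}-Q$.

(I) *Choice of vectors.* There are $h_n\in H_0$ with $h_n\rightharpoonup0$, $S_Ih_n\to0$ and $\langle S_jh_n,h_n\rangle\ge1$. Since the range of $S_I$ is not closed, there are also unit vectors $y_n\in H_0\ominus N$ with $S_Iy_n\to0$. These tend weakly to zero.

For a small fixed $\varepsilon>0$ and suitable signs, the vectors $b_n=h_n\pm\varepsilon y_n$ satisfy

$$b_n\rightharpoonup0,\qquad S_Ib_n\to0,\qquad\|Q^\perp b_n\|\ge\varepsilon,\qquad\langle S_jb_n,b_n\rangle\ge\tfrac14.$$

We construct $x_n$ inductively. Take $b_k$ with $k$ large, subtract its projection onto the span of $x_l,Q^\perp x_l,S_jx_l$ $(l<n)$, and normalize. The subtracted part tends to zero as $k\to\infty$. We can therefore arrange that:

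- $(x_n)$ is bounded and orthogonal;
- $(Q^\perp x_n)$ is orthogonal and bounded away from zero;
- $\langle S_jx_n,x_l\rangle$ equals $1$ for $n=l$ and $0$ otherwise;
- $\|S_i^{1/2}x_n\|\le2^{-n}$ for $i\in I$.

By the first two properties, there is a bounded operator $V$ on $H_0$ with $VQ^\perp x_n=x_n$. Put

$$D=Q(\mathrm{Id}+S_j)VQ^\perp.$$

Then $D$ vanishes on $N$, takes values in $N$, and satisfies $Dx_n=Q(\mathrm{Id}+S_j)x_n$.

(II) *The family.* Let $(e_n)$ be the standard basis of $\ell_2$, and let $Ke_n=4^{-n}e_n$. For $\sigma\in\Omega$ define

$$x_\sigma=\sum_k2^{-k/2}x_{n_k},\qquad d_\sigma=\sum_k2^k4^{-n_k}e_{n_k}.$$

Since $k\le n_k$, the vectors $d_\sigma$ and $S_i^{1/2}x_\sigma$ $(i\in I)$ depend continuously on $\sigma$. On the other hand,

$$\langle S_jx_\sigma,x_\sigma\rangle=1-2^{-|\sigma|}.$$

Let $p_\sigma$ be the problem

$$t+\|(Q-D)x\|^2+\|Kw-(1-t)d_\sigma\|^2\to\inf,$$

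$$\langle S_i(x-x_\sigma),x-x_\sigma\rangle\le0\quad(i\in I),\qquad \langle S_jx,x\rangle\le t.$$

For the remaining indices impose $\langle S_ix,x\rangle\le M$, with $M$ so large that every $x_\sigma$ satisfies these inequalities. The map $\sigma\mapsto p_\sigma$ is continuous.

(III) *The solutions.* Feasibility implies $x=x_\sigma+v$ with $v\in N$. The objective is then at least

$$\langle S_j(x_\sigma+v),x_\sigma+v\rangle+\|(Q-D)x_\sigma+v\|^2.$$

This function is strongly convex in $v\in N$. Its gradient at $v=0$ is

$$2\bigl(QS_jx_\sigma+(Q-D)x_\sigma\bigr)=0.$$

The resulting lower bound is attained exactly when

$$x=x_\sigma,\qquad t=1-2^{-|\sigma|},\qquad Kw=2^{-|\sigma|}d_\sigma.$$

If $\sigma$ is infinite or empty, the last equation gives $w=0$. Otherwise it gives

$$w=\sum_{k\le|\sigma|}2^{k-|\sigma|}e_{n_k},\qquad 1\le\|w\|\le2.$$

Lemma 2.5 applies with $\varphi(u)=\|w\|$ and with $X_0$ the nonempty finite sets. □

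In this proof the objective varies with $\sigma$ and is not of least-squares form. The next example shows that the obstruction also occurs for an exactly known least-squares objective.

**Example 3.1 (only one right-hand side is inexact).** Let

$$u=(x,v,w)\in\ell_2\oplus L_2(1,2)\oplus\ell_2(\{0,1,\dots\}).$$

Put $Be_n=2^{-n}e_n$ and

$$(Kw)(s)=\sum_{k\ge0}\frac{w_k}{s+k}.$$

The function $v_k(s)=1/(s+k)$ has squared norm $\rho_k=1/((k+1)(k+2))$, so $K$ is bounded. It is also injective: the series defines a meromorphic function with residues $w_k$, which cannot vanish on $(1,2)$ unless $w=0$.

Consider the problem

$$\int_1^2\Bigl(\sqrt s\,v(s)-\frac1{\sqrt s}\Bigr)^2ds+\|Kw-v\|^2\to\inf,\qquad Bx=y,\quad\|x\|^2+\|v\|^2\le\tfrac12.$$

Only $y$ is inexact. For $\sigma\in\Omega$ take

$$x_\sigma=\sum_k\sqrt{\rho_{k-1}-\rho_k}\,e_{n_k},\qquad y_\sigma=Bx_\sigma.$$

Then $y_\sigma$ is continuous in $\sigma$. The constraints reduce to $x=x_\sigma$ and $\|v\|^2\le\rho_{|\sigma|}$, where $\rho_\infty=0$.

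On the ball $\|v\|^2\le\rho_k$, the integral has the unique minimizer $v_k$, with Lagrange multiplier $k$. The unique solution is therefore $(x_\sigma,v_k,e_k)$ if $|\sigma|=k<\infty$, and $(x_\sigma,0,0)$ if $\sigma$ is infinite. By Lemma 2.5 with $\varphi=\|w\|$, no algorithm regularizes this family.

Either constraint alone gives a regularizable class, by Corollary 3.1(i).

**Example 3.2 (problem (2) with one inexact number).** Enumerate the rationals in $[0,1]$ as $(q_n)$. For $\sigma\in[0,1]$, let $b_\sigma=q_n-\sigma$ on $(2^{-n},2^{-n+1})$, and let $b_\sigma=1$ on $(1,2)$. In $L_2(0,2)$ consider

$$\Bigl|\int_0^1u\,dt-1\Bigr|^2\to\inf,\qquad\int_0^2|b_\sigma u|^2dt\le1,\quad\int_1^2u\,dt\le-1.$$

This is a terminal control problem for $x'=u$, $x(0)=0$.

By the Cauchy–Schwarz inequality, feasibility means that $u=-1$ on $(1,2)$ and $b_\sigma u=0$ on $(0,1)$. Thus every solution has $\int_0^1u\,dt=1$ for rational $\sigma$, and $\int_0^1u\,dt=0$ for irrational $\sigma$. Lemma 2.5 shows that the family is not regularizable.

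Each of these problems is nevertheless well-posed in Tikhonov's sense, since its feasible set is affine and its objective operator has rank one.

## 4. Stabilization with inexact operators

From now on all coefficients may be inexact. By Example 3.2, some restriction on the operators is unavoidable. We assume normal solvability, but the method does not use the sizes of the spectral gaps.

### 4.1. The algorithm.

Put $\alpha=\delta^{1/2}$ and $\theta=\delta^{1/4}$. The algorithm keeps an approximate objective, a list of approximate inequalities, and a record of its changes of variable.

A subsystem with index set $I$ is *accepted* if some $u$ satisfies

$$\tilde g_i(u)+\theta(1+\|u\|^2)<0\qquad(i\in I).\tag{11}$$

This is decided by minimizing a strongly convex function. The empty subsystem is accepted.

If the current list is not accepted, a *reduction step* is performed as follows.

(a) Go through the indices in increasing order, omitting an index whenever the subsystem that remains is still not accepted. This gives a minimal nonaccepted set $I$. Put $i_0=\min I$.

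(b) Compute the spectral projector $\tilde P$ of $\tilde T_I$ for $[0,\theta]$.

(c) Find a solution $\tilde z$ of

$$\tilde g_{i_0}(u)+\|\tilde Pu\|^2\to\inf,\qquad\tilde g_i(u)\le0\quad(i\in I\setminus\{i_0\}).$$

(d) Remove the inequalities with indices in $I$, and substitute $\tilde z+\tilde Pu$ for $u$ in all remaining functions.

The method has four stages.

1. Perform reduction steps on the constraints until the list is accepted.
2. Find the minimizer $\tilde u$ of $\tilde g_0(u)+\alpha\|u\|^2$ under the remaining constraints.
3. Add the inequality $\tilde g_0(u)-\tilde g_0(\tilde u)\le0$, with index $0$. Perform reduction steps until the list is accepted.
4. Find the point of least norm satisfying the remaining inequalities.

Let $\mathcal R_1$ and $\mathcal R_2$ be the points obtained in stages 2 and 4, expressed in the original variable. If a required subproblem has no solution, the output is $0$. Altogether there are at most $m+1$ spectral projections and $O((m+1)^2)$ convex subproblems.

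### 4.2. Convergence and accuracy.

**Theorem 4.1.** *Let $p$ be a solvable problem (1).*

*(i) If $S_I$ has closed range for every $I\subseteq\{1,\dots,m\}$, then $\mathcal R_1$ converges to the normal solution. The objective may be arbitrary.*

*(ii) If $S_I$ has closed range for every $I\subseteq\{0,\dots,m\}$, there are $C$ and $\delta_0>0$, depending on $p$, such that*

$$\|\mathcal R_2(\tilde p,\delta)-u_*\|\le C\|\tilde p-p\|\qquad\text{whenever}\quad\|\tilde p-p\|\le\delta\le\delta_0.\tag{12}$$

**Proof.** Put $\eta=\|\tilde p-p\|\le\delta$. We compare the algorithm with an *exact run* on $p$. In that run, acceptance means existence of a Slater point, the projector in (b) is $P_I$, and the inequality added in stage 3 is $g_0-g_0^*\le0$, where $g_0^*$ is the optimal value.

Each set $I$ selected in the exact run is critical. By Lemma 2.4, the substitution $u\mapsto z+P_Iu$ parametrizes the solution set of this subsystem. Since

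$$\|z+P_Iu\|^2=\|z\|^2+\|P_Iu\|^2,$$

it takes the new normal solution to the old one. By Lemma 2.1(i), the assumed range conditions persist after the substitution.

The exact run involves finitely many fixed systems. All constants below may depend on them.

(I) *The tests and reduction steps.* Suppose that the current functions differ from their exact counterparts by $o(\theta)$. If a subsystem has no Slater point, (11) is impossible for small $\delta$. If it has one, that point satisfies (11) for small $\delta$. Both runs therefore make the same decisions and select the same $I$ and $i_0$.

Suppose further that the current errors are $O(\eta)$, except possibly in the constant term of $g_{i_0}$. This term has no effect on (b) or (c). Lemma 2.1(ii) gives $\tilde P-P_I=O(\eta)$. Lemmas 2.3 and 2.4 then show that $\tilde z$ exists and that $\tilde z-z=O(\eta)$. After the substitution, the errors are again $O(\eta)$.

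By induction, stage 1 produces an $O(\eta)$ approximation of a fixed equivalent problem whose constraints have a Slater point. The accumulated change of variable is also accurate to $O(\eta)$.

(II) *Stage 2.* We use the notation of this equivalent problem. It has a Lagrange multiplier $\lambda$, and there is a point within $O(\eta)$ of $u_*$ that satisfies the approximate constraints. Hence

$$\tilde g_0(\tilde u)+\alpha\|\tilde u\|^2\le g_0^*+\alpha\|u_*\|^2+C\eta,$$

$$g_0^*\le g_0(\tilde u)+\sum_i\lambda_ig_i(\tilde u)\le\tilde g_0(\tilde u)+C\eta(1+\|\tilde u\|^2).$$

Since $\eta/\alpha\to0$, these inequalities imply

$$\limsup_{\delta\to0}\|\tilde u\|\le\|u_*\|,\qquad \tilde g_0(\tilde u)-g_0^*=O(\alpha).\tag{13}$$

Every weak cluster point of $\tilde u$ is feasible and optimal. By (13), it equals $u_*$, and the convergence is in norm. This proves (i).

(III) *Stages 3 and 4.* By (13), the added inequality has error $O(\alpha)=o(\theta)$ in its constant term. Its other coefficients have errors $O(\eta)$.

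The enlarged exact system has no Slater point, whereas the constraints alone have one. Thus the first selected set contains $0$, and $i_0=0$. Part (I) applies to this step. The less accurate constant term is removed in (d), so all subsequent errors are $O(\eta)$.

The exact problem in stage 4 has the objective $\|u\|^2$ and a Slater point. Lemma 2.3 applies with $I^+=\emptyset$ and gives an error $O(\eta)$. Returning to the original variable proves (12). □

Note that (12) involves the actual data error. The level $\delta$ is used only to choose $\alpha$ and $\theta$. The estimate applies in particular to the example of Section 1, in which a perturbation of size $\delta$ moves the solution by at least $\delta^{2^{-m}}$.

Finally, we show that for fixed operators no rate lies between linear accuracy and arbitrarily slow convergence.

**Theorem 4.2.** *Fix $S_0,\dots,S_m$, and consider all solvable problems (1) with these operators. The following assertions are equivalent.*

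*(i) Every $S_I$, $I\subseteq\{0,\dots,m\}$, has closed range.*

*(ii) Some algorithm approximates the normal solution of each problem with error $O(\delta)$.*

*(iii) For some function $\psi$ with $\psi(\delta)\to0$ as $\delta\to0$, some algorithm approximates the solution set of each problem with error $O(\psi(\delta))$.*

*The constants in (ii) and (iii) may depend on the problem.*

**Proof.** Theorem 4.1 gives (i)⇒(ii), and (ii)⇒(iii) is trivial.

Suppose that (i) fails for $I$. If it also fails for $I\cup\{0\}$, replace $I$ by that set. Let $X$ be the closed unit ball of $(\operatorname{Ker}S_I)^\perp$. For $z\in X$ define $p_z$ by

$$g_i(u)=\langle S_i(u-z),u-z\rangle\qquad(i\in I).$$

If $0\notin I$, take $g_0(u)=\langle S_0u,u\rangle$. In this case $S_{I\cup\{0\}}$ has closed range, so the restriction of $S_0^{1/2}$ to $\operatorname{Ker}S_I$ has closed range. Consequently, $g_0$ has a minimizer on $z+\operatorname{Ker}S_I$ that is bounded uniformly in $z\in X$.

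For the other indices impose $\langle S_iu,u\rangle\le M$, with $M$ large and independent of $z$. In both cases,

$$\emptyset\ne U_*(p_z)\subseteq z+\operatorname{Ker}S_I,\qquad \|p_z-p_{z'}\|\le C\|S_I^{1/2}(z-z')\|.$$

Assume (iii). Let $E_n$ consist of those $z$ for which the error on $p_z$ is at most $n\psi(\delta)$ for all admissible data and all $\delta\le1/n$. These sets cover $X$. By Baire's theorem, some $E_n$ is dense in a ball of $(\operatorname{Ker}S_I)^\perp$ contained in $X$, with center $z_0$ and radius $2r$. Fix $\delta\le1/n$ with $n\psi(\delta)<r/4$.

There are unit vectors $y\perp\operatorname{Ker}S_I$ with $S_I^{1/2}y$ arbitrarily small. Choosing $z,z'\in E_n$ close to $z_0$ and $z_0+ry$, we obtain

$$\|p_z-p_{z'}\|\le\delta,\qquad\|z-z'\|>r/2.$$

The output for $(p_z,\delta)$ must be within $r/4$ of both solution sets. These sets are at distance at least $\|z-z'\|$, a contradiction. □
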